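\documentclass[10pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
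\newcommand{\bz}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\yt}{{\mathbf{y}^*}}

\title{\textbf{A Short Proof of Guarantees for Spectral Structured Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A basic task in structured prediction is to recover binary node labels from noisy signs on the edges of a graph.
Zheng and Honorio~\cite{zheng} recently stated a bound on the angle between the true labels and the dominant eigenvector of the observed signed adjacency matrix.
We give a self-contained, one-page proof of this guarantee, in a corrected and sharpened form.
It uses the eigenvector equation and a count of closed walks, and invokes no matrix concentration or perturbation theorem.
A correction is unavoidable, since we show that the printed statement fails on unbalanced complete bipartite graphs.
Our bound is stronger than the statement obtained by repairing the algebra of the original proof.
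It also implies the printed inequality verbatim for all regular graphs, and for every graph when the target angle is at least twice the noiseless angle.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many tasks in machine learning, such as tagging a sentence or segmenting an image, require predicting many dependent labels at once.
A Markov random field encodes the dependencies by a graph on $n$ nodes.
With binary labels and pairwise scores $\A$ supported on the edges, inference takes the form
\begin{align} \label{eq:pairwise}
\max_{\y \in \{-1,+1\}^n} \y^\top \A \y ,
\end{align}
which is NP-hard in general.

Globerson et al.~\cite{globerson} studied this problem when each edge reports the product of its two labels, with the sign flipped at random.
In this model, combinatorial algorithms come with guarantees for grids and other planar graphs~\cite{globerson} and for graphs with suitable tree decompositions~\cite{foster}.
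Semidefinite programming gives exact~\cite{bello} and partial~\cite{ke} recovery on well-connected graphs.
A cheaper option is to relax \eqref{eq:pairwise} to an eigenvector computation, as is done in group synchronization~\cite{singer,bss,cucuringu}.
The closest work to ours is that of Zheng and Honorio~\cite{zheng}, whose main theorem bounds the angle between this eigenvector and the true labels on an arbitrary graph.
Their argument is the only one we know for that theorem.
It combines the matrix Hoeffding inequality of~\cite{tropp}, which is derived there from Lieb's concavity theorem, with the Davis--Kahan theorem~\cite{davis} and Weyl's inequality.

We make two contributions.
The first is an elementary proof.
Like~\cite{zheng}, we compare $\A$ with its mean.
We control the noise by counting walks, using the fact that a step along a prescribed edge involves no choice.
We then read the angle off the eigenvector equation.
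Uniqueness of the eigenvector follows from the angle bound, so it needs neither its own lemma nor its own failure probability.

The second is a correction.
Theorem~1 of~\cite{zheng} is false as printed, and so we cannot prove it in that form.
It lacks the hypothesis that the target accuracy is attained in the absence of noise, and its constant has a factor $1-\gamma$ where the derivation gives $2-\gamma$.
We prove a bound stronger than the repaired statement, recover the printed inequality on an explicit range of parameters, and give counterexamples outside that range.

\section{Preliminaries} \label{sec:prelim}

This section fixes the notation and the model, and recalls the statement of~\cite{zheng}.

\subsection{Notation}

Vectors and matrices are set in bold, $\one$ is the all-ones vector, and $\norm{\cdot}$ is the Euclidean or spectral norm.
A symmetric matrix $\M$ has eigenvalues $\lambda_1(\M)\ge\dots\ge\lambda_n(\M)$.
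A \emph{dominant eigenvector} $\bv_1(\M)$ is a unit eigenvector for $\lambda_1(\M)$.

We write $\theta(\ba,\bb)$ for the angle between two nonzero vectors, and $\angle(\ba,\bb)=\arccos|\cos\theta(\ba,\bb)|\in[0,\pi/2]$ for the angle between the lines they span.
We have $\angle(\ba,\bc)\le\angle(\ba,\bb)+\angle(\bb,\bc)$: choose the signs of $\ba$ and $\bc$ so that their inner products with $\bb$ are nonnegative, and apply the triangle inequality on the sphere.
The proportion of sign agreements, up to a global sign, is $\rho(\ba,\bb)=\frac1n\max_{\sigma=\pm1}|\{i:\sigma a_ib_i>0\}|$.

Throughout, $G$ is a simple undirected graph on $n\ge2$ nodes, with adjacency matrix $\E$ and maximum degree $d_{\max}$.
We assume $\lambda_1(\E)>\lambda_2(\E)$, since otherwise all the bounds are vacuous.

\subsection{Inference in Structured Prediction} \label{sec:model}

Fix labels $\yt\in\{-1,+1\}^n$ and a noise level $p\in[0,\frac12)$.
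Independently for each edge $\{i,j\}$, the entry $A_{ij}=A_{ji}$ equals $-y_i^*y_j^*$ with probability $p$, and $y_i^*y_j^*$ otherwise.
All other entries of $\A$ are zero.
The spectral method outputs the signs of $\bv_1(\A)$.
Its guarantees are expressed through
\[
\delta=|\cos\theta(\bv_1(\E),\one)|
\qquad\text{and}\qquad
R=\frac{(1-2p)^2(\lambda_1(\E)-\lambda_2(\E))^2}{32(1-p)^2d_{\max}} .
\]
Here $\delta$ is the value of $|\cos\theta(\bv_1(\A),\yt)|$ when $p=0$, and $R$ is a signal-to-noise ratio.
Theorem~1 of~\cite{zheng} asserts that, for all $0<\gamma<1$,
\begin{equation} \label{eq:printed}
\begin{gathered}
\Prob\left(|\cos\theta(\bv_1(\A),\yt)|\ge1-\gamma\right)\ge1-2ne^{-C_{\delta,\gamma}R}-2ne^{-R/4},\\
\text{where}\quad C_{\delta,\gamma}=1-\delta+\delta\gamma-\sqrt{\gamma(1-\gamma)(1-\delta^2)} .
\end{gathered}
\end{equation}

\section{Main Results} \label{sec:main}

We treat the angle first and the proportion of correct labels second.
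The two lemmas on which both rest are proved in full at the end of the section.

\subsection{Angle Deviation Guarantees}

Our main result says that any angle larger than the noiseless one is achieved, except with a probability that decays exponentially in $R$.

\begin{theorem} \label{thm:angle}
Let $0<\gamma<1$ with $\gamma\ge1-\delta$, and set
\[
\eta=\arccos(1-\gamma)-\arccos\delta\in[0,\pi/2),
\qquad
K_{\delta,\gamma}=\left(\frac{2\sin\eta}{1+\sin\eta}\right)^2 .
\]
With probability at least $1-2ne^{-K_{\delta,\gamma}R}$, the vector $\bv_1(\A)$ is unique up to sign and
\[
|\cos\theta(\bv_1(\A),\yt)|\ge1-\gamma .
\]
\end{theorem}

\begin{proof}
Conjugating $\A$ by the orthogonal matrix $\Diag(\yt)$, we may assume $\yt=\one$.
Then $\Exp\A=(1-2p)\E$ has dominant eigenvector $\bv_1(\E)$ and gap $g=(1-2p)(\lambda_1(\E)-\lambda_2(\E))$.
Let $t=g\sin\eta/(1+\sin\eta)$, so that $t^2=K_{\delta,\gamma}g^2/4$.
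By Lemma~\ref{lem:walks}, we have $\norm{\A-\Exp\A}\le t$ with probability at least $1-2ne^{-K_{\delta,\gamma}R}$.
On this event, Lemma~\ref{lem:residual} gives $\sin\angle(\bv,\bv_1(\E))\le t/(g-t)=\sin\eta$ for \emph{every} dominant eigenvector $\bv$ of $\A$.
Hence
\[
\angle(\bv,\one)\le\eta+\arccos\delta=\arccos(1-\gamma).
\]
In particular, no dominant eigenvector is orthogonal to $\one$, so the dominant eigenspace is a line.
\end{proof}

The next corollary compares Theorem~\ref{thm:angle} with~\eqref{eq:printed}.

\begin{corollary} \label{cor:compare}
Let $0<\gamma<1$.
\begin{enumerate}
\item[(a)] If $\gamma\ge1-\delta$, then \eqref{eq:printed} holds, even without the term $2ne^{-R/4}$, once $C_{\delta,\gamma}$ is replaced by
\[
C^*_{\delta,\gamma}=1-\delta+\delta\gamma-\sqrt{\gamma(2-\gamma)(1-\delta^2)} .
\]
\item[(b)] If $\gamma\ge2(1-\delta^2)$, then \eqref{eq:printed} holds exactly as printed.
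This covers every $\gamma$ when $G$ is regular.
\end{enumerate}
\end{corollary}

\begin{proof}
The cosine subtraction formula gives $C^*_{\delta,\gamma}=1-\cos\eta\le\sin^2\eta\le K_{\delta,\gamma}$, which proves~(a).
Part~(b) follows from the inequality $K_{\delta,\gamma}\ge\min(C_{\delta,\gamma},\frac14)$, which we check in Appendix~\ref{app:compare}.
\end{proof}

\begin{remark} \label{rmk:repair}
Part~(a) is the repaired form of the theorem of~\cite{zheng}.
Step~3 of the proof there solves $\delta\cos\theta_1-\sqrt{1-\delta^2}\sin\theta_1\ge1-\gamma$ for $\theta_1\in[0,\pi/2]$.
The left side equals $\cos(\theta_1+\arccos\delta)$.
Thus there is no solution if $\gamma<1-\delta$, and otherwise the solutions are given by $\cos\theta_1\ge1-C^*_{\delta,\gamma}$, whereas~\cite{zheng} uses the threshold $1-C_{\delta,\gamma}$.
Proposition~\ref{prop:counter} shows that \eqref{eq:printed} fails without the hypothesis $\gamma\ge1-\delta$, and that adding this hypothesis alone does not save it.
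\end{remark}

\subsection{Correct Proportion Recovery Guarantees}

A small angle forces most signs to be correct.
The reduction is the Cauchy--Schwarz argument of~\cite{zheng}, and it gives the counterpart of their second theorem.

\begin{theorem} \label{thm:proportion}
Let $\frac12<\alpha<1$ with $\alpha\le\delta^2$, and set $\gamma=1-\sqrt\alpha$.
Then
\[
\Prob\left(\rho(\bv_1(\A),\yt)\ge\alpha\right)\ge1-2ne^{-K_{\delta,\gamma}R}.
\]
\end{theorem}

\begin{proof}
Choose $\bv=\pm\bv_1(\A)$ with $\ip{\bv}{\yt}\ge0$, and let $T=\{i:v_iy_i^*>0\}$.
On the event of Theorem~\ref{thm:angle}, we have $\sqrt{\alpha n}\le\ip{\bv}{\yt}\le\sum_{i\in T}|v_i|\le\sqrt{|T|}$.
\end{proof}

\subsection{Intermediate Lemmas}

The first lemma bounds the noise.
We round it to a uniformly random signing of $G$, whose moments count walks.

\begin{lemma} \label{lem:walks}
For every $t\ge0$,
\[
\Prob(\norm{\A-\Exp\A}\ge t)\le2n\exp\left(\frac{-t^2}{8(1-p)^2d_{\max}}\right).
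\]
\end{lemma}

\begin{proof}
The entries of $\W=(\A-\Exp\A)/(2(1-p))$ have mean zero and lie in $[-1,1]$.
Given $\A$, and independently for each edge, let $S_{ij}=S_{ji}$ be $+1$ with probability $(1+W_{ij})/2$ and $-1$ otherwise.
Put $S_{ij}=0$ off the edges.
Then $\Exp[\bS\mid\A]=\W$, and unconditionally the edges carry independent uniform signs.

Expanding the trace, we see that $\Exp\tr\bS^{2k}$ is the number of closed walks of length $2k$ that use every edge an even number of times.
The steps of such a walk can be split into $k$ pairs so that paired steps use the same edge.
There are $(2k)!/(2^kk!)$ pairings of $2k$ steps, and $n$ starting nodes.
Fix both and build the walk in order.
The earlier step of a pair has at most $d_{\max}$ choices.
The later step has at most one, because its edge is already known.
Therefore
\[
\Exp\tr\bS^{2k}\le n\,\frac{(2k)!}{2^kk!}\,d_{\max}^k .
\]
For $s\ge0$, the function $\cosh(s\norm{\cdot})$ is convex, so Jensen's inequality gives
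\[
\Exp\cosh(s\norm{\W})\le\Exp\cosh(s\norm{\bS})\le\Exp\sum_{i=1}^n\cosh(s\lambda_i(\bS))
=\sum_{k\ge0}\frac{s^{2k}}{(2k)!}\,\Exp\tr\bS^{2k}\le ne^{s^2d_{\max}/2}.
\]
Since $\cosh x\ge e^x/2$, Markov's inequality yields $\Prob(\norm{\W}\ge r)\le2ne^{s^2d_{\max}/2-sr}$.
Take $r=t/(2(1-p))$ and $s=r/d_{\max}$.
\end{proof}

The second lemma is deterministic, and does not require the perturbed eigenvalue to be simple.

\begin{lemma} \label{lem:residual}
Let $\M,\F$ be symmetric with $\norm{\F-\M}\le t<g$, where $g=\lambda_1(\M)-\lambda_2(\M)$.
Every dominant eigenvector $\bv$ of $\F$ satisfies $\sin\angle(\bv,\bv_1(\M))\le t/(g-t)$.
\end{lemma}

\begin{proof}
Write $\bv=\sum_ic_i\bu_i$ in an orthonormal basis with $\M\bu_i=\lambda_i(\M)\bu_i$.
We have $\F\bv=\lambda\bv$, where $\lambda=\lambda_1(\F)\ge\bu_1^\top\F\bu_1\ge\lambda_1(\M)-t$.
Hence
\[
t^2\ge\norm{(\F-\M)\bv}^2=\sum_i(\lambda-\lambda_i(\M))^2c_i^2\ge(g-t)^2\sum_{i\ge2}c_i^2=(g-t)^2\sin^2\angle(\bv,\bu_1). \qedhere
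\]
\end{proof}

\begin{remark}
Neither inequality is new.
Lemma~\ref{lem:walks} also follows from the sharp matrix Hoeffding inequality of Mackey et al.~\cite[Corollary~4.2]{mackey}.
In our proof, the rounding is Hoeffding's convexity step~\cite{hoeffding}, and counting walks is the classical trace method; see~\cite{furedi}.
Summing over pairings comes from Buchholz's proof of the noncommutative Khintchine inequality~\cite{buchholz}; see~\cite{bandeira} for an exposition and~\cite{brailovskaya} for finer bounds with independent entries.
For general matrices, each pairing is handled by a trace inequality.
On a graph, it suffices to observe that the later step is forced.
\end{remark}

\begin{remark}
Lemma~\ref{lem:residual} is the residual argument of Davis and Kahan~\cite{davis} for a single vector; compare~\cite[Section~2.3]{chen}.
The version quoted in~\cite[Appendix~A]{zheng} has $g$ in place of $g-t$.
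That version fails for $\M=\Diag(1,0)$ and $\F=\Diag(\frac13,\frac23)$, where the sine is $1$ and $\norm{\F-\M}/g=\frac23$.
\end{remark}

\section{Guarantees and Limits for Different Classes of Graphs} \label{sec:graphtypes}

We now specialize to regular graphs, where no restriction on $\gamma$ or $\alpha$ is needed, and then turn to an irregular family on which \eqref{eq:printed} fails.

\begin{corollary} \label{cor:regular}
If $G$ is regular, then for all $0<\gamma<1$ and $\frac12<\alpha<1$,
\begin{align*}
\Prob\left(|\cos\theta(\bv_1(\A),\yt)|\ge1-\gamma\right)&\ge1-2ne^{-\gamma(2-\gamma)R},\\
\Prob\left(\rho(\bv_1(\A),\yt)\ge\alpha\right)&\ge1-2ne^{-(1-\alpha)R}.
\end{align*}
\end{corollary}

\begin{proof}
Here $\delta=1$, so $K_{\delta,\gamma}\ge\sin^2\eta=1-(1-\gamma)^2$.
Apply Theorems~\ref{thm:angle} and~\ref{thm:proportion}.
\end{proof}

For the complete graph, $\lambda_1(\E)-\lambda_2(\E)=n$, and so $R\ge\frac{(1-2p)^2n}{32(1-p)^2}$.
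For a $d$-regular expander, in which at least $cd|T|$ edges leave every set $T$ of at most $n/2$ nodes, Cheeger's inequality~\cite{hoory} states that $\lambda_1(\E)-\lambda_2(\E)\ge c^2d/2$.
This gives $R\ge\frac{(1-2p)^2c^4d}{128(1-p)^2}$.

On an unbalanced bipartite graph, in contrast, the dominant eigenvector stays away from $\yt$ however large $R$ is.

\begin{proposition} \label{prop:counter}
Let $G$ be the complete bipartite graph with sides of sizes $m$ and $4m$, and let $p=\frac14$.
Then $\delta=3/\sqrt{10}$, and for all large $m$, inequality~\eqref{eq:printed} fails
\begin{enumerate}
\item[(a)] for $\gamma=\frac1{20}<1-\delta$, where its left side is $0$;
\item[(b)] for some $\gamma\in(1-\delta,1)$ depending on $m$, where its left side is at most $\frac34$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The right side of \eqref{eq:printed} tends to $1$.
However, a dominant eigenvector has half of its squared norm on each side of the graph.
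This caps the cosine at $\delta$, and the cap is missed with probability at least $\frac14$.
The full proof is in Appendix~\ref{app:counter}.
\end{proof}

\section{Concluding Remarks}

The angle guarantee for the spectral method needs only a count of even closed walks and the eigenvector equation.
The repaired statement holds for all $\gamma\ge1-\delta$.
The printed one holds for $\gamma\ge2(1-\delta^2)$, and can fail on either side of $\gamma=1-\delta$.
We have not determined exactly where it becomes true between these two thresholds.
Another direction is to improve the dependence on $p$: rounding to uniform signs discards the variance of the noise, which is wasteful when $p$ is small.

\appendix

\section{Detailed Proofs}

The two proofs below concern the comparison with~\eqref{eq:printed}.
Theorems~\ref{thm:angle} and~\ref{thm:proportion} do not depend on them.

\subsection{Proof of Corollary~\ref{cor:compare}(b)} \label{app:compare}

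\begin{proof}
We have $\gamma\ge1-\delta^2\ge1-\delta$, so Theorem~\ref{thm:angle} applies.
The same inequalities give $\gamma(1-\gamma)(1-\delta^2)\ge(1-\delta)^2(1-\gamma)^2$, and so
\[
C_{\delta,\gamma}=\gamma+(1-\delta)(1-\gamma)-\sqrt{\gamma(1-\gamma)(1-\delta^2)}\le\gamma .
\]
Let $\varphi=\arccos(1-\gamma)$.
The hypothesis reads $\cos(2\arccos\delta)=2\delta^2-1\ge\cos\varphi$, that is, $\varphi\ge2\arccos\delta$.
Hence $\eta\ge\varphi/2$ and $\sin^2\eta\ge\sin^2(\varphi/2)=\gamma/2$.

If $\sin\eta\le\frac13$, then $K_{\delta,\gamma}\ge\frac94\sin^2\eta\ge\gamma\ge C_{\delta,\gamma}$.
If $\sin\eta>\frac13$, then $K_{\delta,\gamma}>\frac14$.
In both cases $e^{-K_{\delta,\gamma}R}\le e^{-C_{\delta,\gamma}R}+e^{-R/4}$, which gives~\eqref{eq:printed}.
For a regular graph, $\delta=1$ and the hypothesis always holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}} \label{app:counter}

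\begin{proof}
As before, we may assume $\yt=\one$.
We have $n=5m$, $d_{\max}=4m$, $\lambda_1(\E)=2m$ and $\lambda_2(\E)=0$, so $R=m/72$.
The vector $\bu=\bv_1(\E)$ equals $1/\sqrt{2m}$ on the small side and $1/\sqrt{8m}$ on the large side.
Thus $\delta=3/\sqrt{10}<\frac{19}{20}$.

\paragraph{Step 1: The right side of \eqref{eq:printed} tends to one.}
By the Cauchy--Schwarz inequality,
\[
\delta(1-\gamma)+\sqrt{1-\delta^2}\sqrt{\gamma(1-\gamma)}\le\sqrt{(1-\gamma)^2+\gamma(1-\gamma)}=\sqrt{1-\gamma}\le1-\gamma/2 ,
\]
so $C_{\delta,\gamma}\ge\gamma/2$.
For all $\gamma\ge\frac1{20}$, the right side of \eqref{eq:printed} is therefore at least $1-20me^{-m/2880}$.
This exceeds $\frac34$ for large $m$.

\paragraph{Step 2: The cosine never exceeds $\delta$.}
The matrix $\A$ is nonzero with trace zero, so $\lambda=\lambda_1(\A)>0$.
Split a dominant eigenvector as $\bv=(\bx,\bz)$ along the small and large sides, and let $\mathbf{B}$ be the $m\times4m$ off-diagonal block of $\A$.
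Then $\lambda\norm{\bx}^2=\bx^\top\mathbf{B}\bz=\lambda\norm{\bz}^2$, so $\norm{\bx}=\norm{\bz}=1/\sqrt2$.
Applying Cauchy--Schwarz on each side,
\[
|\cos\theta(\bv,\one)|\le\frac{\sqrt m+\sqrt{4m}}{\sqrt2\,\sqrt{5m}}=\delta ,
\]
with equality only if $\bv=\pm\bu$.
Together with Step~1, this proves~(a).

\paragraph{Step 3: Equality fails with probability at least $\frac14$.}
Fix two nodes on the large side.
If $\bu$ is an eigenvector of $\A$, then their rows in $\A$ have equal sums.
Condition on all edge signs except one at the first node.
At most one value of the remaining sign makes the sums equal, so $\bu$ is an eigenvector with probability at most $\frac34$.

For each of the finitely many outcomes $\A$ in which $\bu$ is not an eigenvector, Step~2 shows that the maximum of $|\cos\theta(\bv,\one)|$ over the compact set of dominant eigenvectors is less than $\delta$.
Choose $1-\gamma$ strictly between the largest of these maxima and $\delta$.
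Then $\gamma>1-\delta>\frac1{20}$, and the left side of \eqref{eq:printed} is at most $\frac34$, however $\bv_1(\A)$ is selected.
Together with Step~1, this proves~(b).
\end{proof}

\end{document}
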